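# INCREASING THE WEIGHT OF ALL MINIMUM SPANNING TREES, ONE LEVEL AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a connected graph with $n$ nodes and $m$ edges, whose edge weights can be raised at nondecreasing convex piecewise linear costs with $M$ pieces in total. The cheapest way to bring the weight of a minimum spanning tree up to a target is given by a linear program. Baïou and Barahona solved it for all feasible targets, using $O(mn^5M)$ operations for the primal and $O(mn^6M)$ for the dual. We give a short proof of their theorem, based on one greedy procedure and a formula for the optimal weights. It lowers both bounds by a factor of $n$.

*Keywords:* Minimum spanning trees, greedy algorithm, attack problem, parametric linear programming.

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph with edge weights $w^0$. The weight of an edge $e$ may be raised to $w_e$ at a cost $c_e(w_e)$. The function $c_e$ vanishes at $w_e^0$ and is nondecreasing, convex and piecewise linear, with $m_e\ge1$ pieces. Given a target $\lambda$, one wants the cheapest weights under which a minimum spanning tree weighs $\lambda$. We put $M=\sum_e m_e$.

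Linear costs were treated by Frederickson and Solis-Oba [10]. Aissi et al. [1] found and repaired an error in their optimality proof, and Jüttner [14] extended their result to other budgeted problems. For convex costs, Baïou and Barahona [3] obtained primal solutions in $O(mn^5M)$ time and dual solutions in $O(mn^6M)$ time. At each iteration they solve strength problems in the graphs shrunk by Kruskal's algorithm. They then update the dual vector with a primal-dual algorithm for network reinforcement, and merge the tree packings of these graphs.

Here we decide separately, for each level $t$, which edges should weigh at most $t$. A greedy procedure makes this decision. The same procedure shows that different levels are compatible, and it yields the edge loads of a dual solution. No strength algorithm, extended formulation or merging of packings is needed, and no dual vector is carried between iterations. Besides textbook facts, we use only a minimum cut algorithm and a tree packing algorithm that is also used in [3].

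The ingredients are known. The greedy procedure is Edmonds' [7], which Cunningham [6] applied to the attack and reinforcement problems. Lemmas 1 and 2, which we prove in full, belong to that work and to the theory of principal partitions [11]. Solving a separable convex problem through its level sets is a standard idea, see Hochbaum [13] and Bach [2, §8.2]. Levels are also used in spanning tree interdiction [15]. The closest precedent for our formula is due to Chekuri, Quanrud and Xu [5], who solve the $k$-cut relaxation with the principal sequence of partitions. In our terms, that is the case where all weights start at $0$ and can be raised to $1$ at linear cost.

Section 2 states the linear program. Section 3 presents the greedy procedure and the problems related to it. Section 4 gives the formula, and Section 5 turns it into an algorithm.

We close this section with some notation. The graph has $n\ge2$ nodes, $m$ edges and no loops; parallel edges are allowed. For $F\subseteq E$ we write $z(F)=\sum_{e\in F}z_e$, and $r(F)$ is the size of a largest forest in $F$. The function $r$ is nondecreasing and submodular. The set of edges with both ends in $S\subseteq V$ is $E(S)$. The letter $T$ always denotes a spanning tree. A minimum weight spanning tree is called a MWST, and its weight under $w$ is $\mu(w)$. The *level sets* of $w$ are $E_t(w)=\{e: w_e\le t\}$. Time is measured in arithmetic operations and comparisons.

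## 2. THE LINEAR PROGRAM AND ITS OPTIMALITY CONDITIONS

We use the formulation of [3]. Let $c_e$ have slopes $0\le d_e^1<\dots<d_e^{m_e}$ on consecutive intervals of positive lengths $u_e^1,\dots,u_e^{m_e}$. The last length may be infinite. The ends of these intervals are $b_e^0=w_e^0$ and $b_e^k=b_e^{k-1}+u_e^k$. With $w_e=w_e^0+\sum_kx_e^k$, the problem is

$$\min\ dx\quad\text{subject to}\quad w(T)\ge\lambda\ \text{ for all }T,\qquad 0\le x\le u. \tag{1}$$

A *packing* is a vector $y\ge0$ indexed by the spanning trees. Its *value* is $\sum_Ty_T$, and its *load* is the vector $z$ with $z_e=\sum_{T\ni e}y_T$. The dual of (1) is

$$\max\ \sum_T(\lambda-w^0(T))\,y_T-u\alpha\quad\text{subject to}\quad z_e\le d_e^k+\alpha_e^k\ \text{ for all }e,k,\qquad y,\alpha\ge0, \tag{2}$$

where $\alpha_e^k=0$ if $u_e^k=\infty$. For $\lambda\le\mu(w^0)$ the zero vectors solve both problems.

For every real $t$ define

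$$c_e^+(t)=\begin{cases}0&\text{if } t<w_e^0,\\ d_e^k&\text{if } b_e^{k-1}\le t<b_e^k,\\ \infty&\text{if } t\ge b_e^{m_e},\end{cases}$$

and let $c_e^-(t)$ be the left limit of $c_e^+$ at $t$. The vectors $c^-(t)$ and $c^+(t)$, indexed by $E$, are nondecreasing in $t$.

A *certificate* for $w\ge w^0$ is a packing $y$ that uses only MWSTs of $w$ and whose load satisfies

$$c_e^-(w_e)\le z_e\le c_e^+(w_e)\quad\text{for all }e. \tag{3}$$

Such a pair $(w,y)$ solves (1) and (2) for $\lambda=\mu(w)$. Indeed, $c_e^-(w_e)$ is finite, so $w_e\le b_e^{m_e}$, and filling the pieces of each edge in order gives a feasible $x$. Put $\alpha_e^k=\max\{0,z_e-d_e^k\}$. By (3), $x_e^k>0$ implies $z_e=d_e^k+\alpha_e^k$, and $x_e^k<u_e^k$ implies $\alpha_e^k=0$. Also $y_T>0$ implies $w(T)=\lambda$. So complementary slackness holds.

As in [3], we represent primal and dual solutions by $w$ and $y$.

## 3. SOME COMBINATORIAL SUBPROBLEMS

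**3.1. Minimum spanning trees and packings.** Kruskal's algorithm gives the familiar criterion

$$T\text{ is a MWST of }w\iff |T\cap E_t(w)|=r(E_t(w))\ \text{ for all }t. \tag{4}$$

For $\tau\ge0$ let

$$P_\tau=\{z\ge0:\ z(F)\le\tau\, r(F)\ \text{ for all }F\subseteq E\}.$$

By Edmonds' description of the spanning tree polytope [8], every $z\in P_\tau$ with $z(E)=\tau(n-1)$ is the load of a packing of value $\tau$.

To find this packing we use Barahona's algorithm [4]. Given edge capacities, it computes in $O(n^5)$ time a packing of maximum value whose load respects them. The total load of a packing is $n-1$ times its value, so with capacities $z$ the result has value $\tau$ and load exactly $z$. Parallel edges are merged beforehand. Afterwards the trees that use a merged edge are handed to its members in turn, and a coefficient is split whenever a member is full. There are at most $m$ splits, so the total time is $O(n^5+mn)$.

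**3.2. The greedy procedure.** Let $s\in[0,\infty]^E$, and let $z\in P_\tau$ satisfy $z\le s$. A *sweep with capacities $s$* visits each edge $e$ once and increases $z_e$ as much as the conditions $z\in P_\tau$ and $z\le s$ permit.

Each increase takes one minimum cut, by a standard construction. Summing over the components of $F$ shows that $P_\tau$ is also defined by $z\ge0$ and $z(E(S))\le\tau(|S|-1)$ for $\emptyset\ne S\subseteq V$. So the room that $P_\tau$ leaves for $z_e$ is

$$\min\{\tau(|S|-1)-z(E(S)):\ S\text{ contains both ends of }e\}. \tag{5}$$

Add a source and a sink to $V$. Join every node of $V$ to the sink by an arc of capacity $\tau$. For each edge $f$, with ends $p,q$ in some order, add arcs of capacity $z_f$ from the source to $p$ and from $p$ to $q$. The cut that has $S$ on the source side has capacity $\tau|S|+z(E)-z(E(S))$. Thus (5) is solved by contracting the ends of $e$ into the source and finding a minimum cut. Keeping the capacities in a matrix, this takes $O(n^3)$ time [12]. A sweep therefore takes $O(mn^3)$ time.

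**3.3. The attack problem.** In terms of the set $F$ of surviving edges, the attack problem of [6] is

$$A(s,\tau):\qquad \min_{F\subseteq E}\ s(E\setminus F)+\tau\,r(F).$$

Call $F$ *tight* for $z\in P_\tau$ if $z(F)=\tau r(F)$. Once a set is tight, sweeps cannot change $z$ on it, so it stays tight.

**Lemma 1.** *Let $z$ be the result of a sweep with capacities $s$. A set $F$ solves $A(s,\tau)$ if and only if $F$ is tight and $z=s$ on $E\setminus F$. The union of all tight sets is a solution, and it contains every other solution.*

*Proof.* If $F$ and $F'$ are tight, then so is their union, because

$$z(F\cup F')=z(F)+z(F')-z(F\cap F')\ge\tau\big(r(F)+r(F')-r(F\cap F')\big)\ge\tau r(F\cup F').$$

Hence the union $U$ of all tight sets is tight. An edge with $z_e<s_e$ was stopped by a tight set containing it, so $z=s$ on $E\setminus U$. For every $F$ we have

$$z(E)=z(E\setminus F)+z(F)\le s(E\setminus F)+\tau r(F).$$

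Equality holds exactly under the two stated conditions, and $U$ satisfies them. ∎

We denote this largest solution by $U(s,\tau)$. It consists of the edges for which (5) is zero after the sweep, so it is found in $O(mn^3)$ time. Note that $U(s,0)=E$. The *threshold* of an edge $e$ for $s$ is

$$\sigma_e=\sup\{\tau\ge0:\ e\in U(s,\tau)\}\in[0,\infty].$$

**Lemma 2.**

(a) *The thresholds are nondecreasing functions of $s$.*

(b) *For $0\le\tau<\infty$, both $\{e:\sigma_e>\tau\}$ and $\{e:\sigma_e\ge\tau\}$ solve $A(s,\tau)$. The first set equals $U(s,\tau+\epsilon)$ for small $\epsilon>0$.*

(c) *The thresholds take at most $n$ finite values, and they can be computed in $O(mn^4)$ time.*

*Proof.* Let $s\le s'$. Starting from zero, sweep with $s$ and then with $s'$. Tight sets stay tight, so $U(s,\tau)\subseteq U(s',\tau)$. This proves (a).

Since $U(s,\tau)=U(s/\tau,1)$ for $\tau>0$, it also follows that $U(s,\tau)$ shrinks as $\tau$ grows. So for small $\epsilon>0$ the two sets in (b) are $U(s,\tau+\epsilon)$ and $U(s,\max\{\tau-\epsilon,0\})$. Letting $\epsilon\to0$ proves (b).

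The optimal value $g(\tau)$ of $A(s,\tau)$ is the minimum of finitely many lines with slopes in $\{0,\dots,n-1\}$. So $g$ is concave and has at most $n$ pieces. In the interior of a piece, the solutions are the sets whose line contains that piece, and $U(s,\tau)$ is constant there. Hence every finite threshold is the left end of a piece, and one evaluation of $U$ inside each piece determines all thresholds.

We find the pieces by the method of Eisner and Severance [9]. Each evaluation of $U$ gives a line that supports $g$. Begin with the points $0$ and $1+\sum\{s_e:s_e<\infty\}$; the latter is interior to the last piece. Given distinct supporting lines at the ends of an interval, evaluate $U$ where they cross. If the crossing point is on the graph of $g$, then $g$ is the minimum of the two lines on that interval. Otherwise the new line has a slope strictly between theirs, and we treat the two subintervals in the same way. No slope causes two subdivisions, so $O(n)$ evaluations suffice. ∎

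## 4. A FORMULA FOR THE OPTIMAL WEIGHTS

Let $\sigma_e(t)$ be the threshold of $e$ for the capacities $c^+(t)$. By Lemma 2(a), this is a nondecreasing step function of $t$, and it is right-continuous because $c^+$ is. The *key* of $e$ at level $t$ is the pair

$$K_e(t)=(\sigma_e(t),\,t).$$

Pairs are compared lexicographically, so $K_e(t)$ increases with $t$. For real numbers $\tau\ge0$ and $\theta$ define

$$w_e(\tau,\theta)=\min\{t\ge w_e^0:\ K_e(t)\ge(\tau,\theta)\}, \tag{6}$$

where the minimum of the empty set is $\infty$.

**Lemma 3.** *If $w=w(\tau,\theta)$ is finite, then it has a certificate of value $\tau$.*

*Proof.* An edge $e$ lies in $E_t(w)$ if and only if $K_e(t)\ge(\tau,\theta)$ and $w_e^0\le t$. The first condition means $\sigma_e(t)>\tau$ when $t<\theta$, and $\sigma_e(t)\ge\tau$ when $t\ge\theta$. By Lemma 2(b) it defines a solution of $A(c^+(t),\tau)$. The second condition only discards edges with $c_e^+(t)=0$, which cannot increase the objective. Therefore

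$$E_t(w)\text{ solves }A(c^+(t),\tau)\quad\text{for every }t.$$

Let $\omega_1<\dots<\omega_p$ be the distinct entries of $w$. Put $F_0=\emptyset$ and $F_j=E_{\omega_j}(w)$. Taking $t$ slightly below $\omega_j$, and then $t=\omega_j$, we get

$$F_{j-1}\text{ solves }A(c^-(\omega_j),\tau),\qquad F_j\text{ solves }A(c^+(\omega_j),\tau). \tag{7}$$

Start from $z=0\in P_\tau$ and sweep successively with the capacities

$$c^-(\omega_1)\le c^+(\omega_1)\le c^-(\omega_2)\le\dots\le c^+(\omega_p).$$

Let $e$ have weight $\omega_j$. By (7) and Lemma 1, the sweep with $c^-(\omega_j)$ ends with $z_e=c_e^-(\omega_j)$. The next sweep keeps $z_e\le c_e^+(\omega_j)$ and makes $F_j$ tight, so $z_e$ never changes again. Thus the final $z$ satisfies (3), and all the sets $F_j$ are tight.

In particular $F_p=E$ is tight, so $z$ is the load of a packing $y$ of value $\tau$. For each $j$ we have

$$\sum_Ty_T\,|T\cap F_j|=z(F_j)=\tau\,r(F_j).$$

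Since $|T\cap F_j|\le r(F_j)$, equality holds whenever $y_T>0$. By (4), $y$ uses only MWSTs. ∎

## 5. PRODUCING THE SOLUTIONS FOR ALL TARGETS

**5.1. The algorithm.** It remains to list the vectors (6) in order. Let $t_1<\dots<t_L$ be the distinct finite numbers among the $b_e^k$, and put $t_{L+1}=\infty$. Then $L\le M+m\le2M$, and the thresholds are constant on each interval $[t_i,t_{i+1})$.

- **Step 0.** Compute $\sigma_e(t_i)$ for all $e$ and all $i\le L$. Set $w=w^0$.
- **Step 1.** Let $(\tau,t_i)$ be the smallest of the keys $K_e(w_e)$, and let $B$ be the set of edges that attain it. If $\tau=\infty$, stop.
- **Step 2.** Let $w^\theta$ be obtained from $w$ by giving weight $\theta$ to the edges of $B$. Output the segment formed by the vectors $w^\theta$ with $t_i\le\theta\le t_{i+1}$ and $\theta$ finite. For $i=L$ it is a ray.
- **Step 3.** If $i=L$, stop. Otherwise set $w_e=t_{i+1}$ for $e\in B$ and return to Step 1.

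**5.2. Correctness.** We check that the segments are optimal and that no target is missed.

**Lemma 4.** *In Step 2 we have $w^\theta=w(\tau,\theta)$. A certificate for an interior point of the segment is a certificate for all its points, and $\mu(w^\theta)$ is affine in $\theta$. The pair chosen in Step 1 increases strictly.*

*Proof.* Call $K_e(t)$ a *past key* if $w_e^0\le t<w_e$. Assume that in Step 1 all past keys are smaller than $(\tau,t_i)$; at the start there are none. For $e\in B$ we have $K_e(t)=(\tau,t)$ on $[t_i,t_{i+1})$. For $e\notin B$ we have $K_e(w_e)\ge(\tau,t_{i+1})$, because $w_e\in\{t_1,\dots,t_L\}$. So (6) gives $w(\tau,\theta)=w^\theta$. After the update in Step 3, all past keys are smaller than $(\tau,t_{i+1})$, and all current keys are at least this pair. Hence the assumption persists and the chosen pair increases.

Now fix $t_i<\theta<t_{i+1}$. No edge outside $B$ has a weight in this open interval. So every level set of a point of the segment is a level set of $w^\theta$. By (4), a MWST of $w^\theta$ is a MWST along the whole segment, and thus $\mu$ is affine there. For $e\in B$, condition (3) at $w^\theta$ says that $z_e$ is the slope of $c_e$ between $t_i$ and $t_{i+1}$. So (3) also holds along the whole segment. ∎

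**Lemma 5.** *If $\lambda>\mu(w^0)$ and (1) is feasible, then some segment contains a vector $w$ with $\mu(w)=\lambda$.*

*Proof.* The segments form a continuous path from $w^0$, so we only need to examine its end.

Suppose that the algorithm stops in Step 1 with the vector $w$. The first entry is infinite in every current key and finite in every past key. So $w=w(\tau,0)$ for all large finite $\tau$. The certificate of Lemma 3 gives a solution of (2) that is feasible for every $\lambda$ and has objective value $\sum_ec_e(w_e)+\tau(\lambda-\mu(w))$. Letting $\tau\to\infty$ shows that (1) is infeasible for $\lambda>\mu(w)$.

Suppose that it stops in Step 3. Then $E\setminus B=\{e:\sigma_e(t_L)>\tau\}$, which is $U(c^+(t_L),\tau+\epsilon)$ by Lemma 2(b). This set has rank less than $n-1$, since otherwise $E$ would be a larger solution. So every spanning tree meets $B$, and $\mu$ tends to infinity along the final ray. ∎

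**5.3. Complexity.** By Lemma 2(c), each $t_i$ occurs in at most $n$ of the pairs $(\tau,t_i)$ with $\tau$ finite. No pair is repeated, so there are at most $nL\le2nM$ segments.

The numbers $t_i$ and the vectors $c^+(t_i)$ are obtained in $O(mM)$ time by merging $m$ sorted lists. Step 0 then takes $O(mn^4M)$ time. Each iteration takes $O(m+n^2)$ time, including one MWST computation to obtain the affine function $\mu(w^\theta)$.

For the dual we apply Lemma 3 at one interior point of each segment. In its proof, the two sweeps for $\omega_j$ can be skipped when $r(F_j)=r(F_{j-1})$. Indeed, $F_{j-1}$ solves $A(c^-(\omega_j),\tau)$, and comparing it with $F_j$ gives $c_e^-(\omega_j)=0$ on $F_j\setminus F_{j-1}$. Also $F_{j-1}$ is tight by induction, so $F_j$ is tight and $z=0$ on $F_j\setminus F_{j-1}$. Thus (3) holds for these edges. The argument for any other $j$ uses only its own two sweeps.

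The rank increases at most $n-1$ times, so a certificate needs at most $2(n-1)$ sweeps and one packing. Since $m\ge n-1$, this takes $O(mn^4)$ time. Together with Lemmas 3–5, this proves the theorem of [3] with smaller bounds.

**Theorem 1.** *Let $G$ be connected, and let the costs be nondecreasing, convex and piecewise linear with $M=\sum_em_e$ pieces. Optimal weights for all feasible targets $\lambda\ge\mu(w^0)$, in the form of a path with at most $2nM$ segments, can be produced in $O(mn^4M)$ time. Optimal dual solutions, one packing for each segment, can be produced in $O(mn^5M)$ time. For a single feasible target, $O(mn^4M)$ time suffices for both.*
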